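# On relaxing the concavity condition of the generalized Weiszfeld algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The generalized Weiszfeld algorithm minimizes a sum of non-decreasing costs of Euclidean distances. Its standard guarantee assumes that each cost is concave in the squared distance. We determine exactly which smooth costs can be added to this class. If all costs satisfy $h(y)\le h(x)+h'(x)\,y(y-x)/x$, then every limit point of the iterates is a fixed point. If a cost $h$ violates this inequality, then the algorithm has an attracting cycle on a planar problem with one term $h$ and all other terms quadratic or Gaussian. This applies to $h(d)=d^\lambda$ for every $\lambda>2$. Problems with only convex costs behave differently. When all costs are increasing and satisfy $0\le dh''\le 2h'$, and the demand points are not collinear, the iterates converge to the optimum unless they land on a demand point of infinite weight. The constant 2 cannot be increased.

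**Keywords** Location · Weber problem · Weiszfeld · Cycling

## 1 Introduction

A facility is to be located in $\mathbb R^m$ so as to minimize

$$f(X)=\sum_{i=1}^n f_i(d_i(X)),\qquad d_i(X)=|X-A_i|,\tag{1}$$

where $A_1,\dots,A_n$ are demand points. Linear costs give the Weber problem, for which Weiszfeld (1937) introduced his iteration. Cooper (1968) and Katz (1969) carried the iteration over to powers and to general functions of the distance.

Throughout, a *cost* is a continuous non-decreasing function $h$ on $[0,\infty)$, of class $C^2$ on $(0,\infty)$, whose *weight* $g(d)=h'(d)/d$ has a limit $g(0)\in[0,\infty]$. Let $g_i$ be the weight of $f_i$. The generalized Weiszfeld algorithm (GWA) is $X_{k+1}=T(X_k)$, where

$$T(X)=\frac1{W(X)}\sum_i g_i(d_i(X))A_i,\qquad W(X)=\sum_i g_i(d_i(X)).\tag{2}$$

A demand point at which $W=\infty$ is called *singular*. We put $T(X)=X$ if $W(X)$ is $0$ or $\infty$. Then $T$ is continuous wherever $W>0$, and at non-singular points

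$$\nabla f(X)=W(X)\,(X-T(X)).\tag{3}$$

The fixed points of $T$ are thus the stationary points and the singular points. We say that the GWA *settles* on a problem if, from every start, all limit points of the iterates are fixed points.

Drezner (2009) showed that the GWA settles when every cost is concave in $d^2$, that is,

$$d\,h''(d)\le h'(d).\tag{4}$$

The same concavity underlies the global results for powers of the Euclidean distance (Morris 1981; Aftab et al. 2015; Lai et al. 2024) and for the mean shift algorithm (Yamasaki and Tanaka 2023).

Drezner discusses how (4) might be relaxed. His two-point example with costs $d^\lambda$ breaks down only at $\lambda=3$, and he leaves the range $2<\lambda<3$ open. The threshold 3 also appears in the local analysis of reweighted least squares (Osborne 1985), and Chen (1984) treats large powers by changing the step size. This suggests that (4) could be weakened to $dh''\le\kappa h'$ for any $\kappa<2$.

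We show that in the plane no $\kappa>1$ is admissible, even if all demand points use multiples of one cost. The exact limit for extensions of Drezner's class is the non-local condition

$$h(y)\le h(x)+g(x)\,y\,(y-x)\qquad\text{for all }x,y>0.\tag{5}$$

In Sect. 2 we prove that (5) is sufficient for the GWA to settle. Section 3 contains the main construction, which turns any violation of (5) by a single term into an attracting cycle. In Sect. 4 we show that the threshold $\kappa=2$ is correct for convex costs, and for costs on a line, provided that $h'>0$ and there are at least three distinct demand points. The proofs there do not use descent. Section 5 gives an explicit cycle with four demand points. We are not aware of earlier work that characterizes the extensions of (4), or that proves global convergence for mixtures of powers on both sides of 2.

## 2 A weaker sufficient condition

Condition (4) gives $h(y)\le h(x)+g(x)(y^2-x^2)/2$. The right side of (5) is larger by $g(x)(y-x)^2/2$, so (4) implies (5). This is the same slack that Ostresh (1978) used to lengthen the Weiszfeld step.

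The implication is strict. Inequality (5) can be written as $h(y)\le h(x)+h'(x)(y-x)+g(x)(y-x)^2$, so it holds when $\sup h''\le2\inf g$. This covers $h(d)=d^2-\sqrt{1+d^2}$, which violates (4) at every $d>0$. On the other hand, $d^\lambda$ violates (5) for every $\lambda>2$, as one sees by letting $x\to0$.

In this section all costs satisfy (5). By continuity (5) holds for $y=0$, and for $x=0$ if $g(0)<\infty$.

**Lemma 1** *For $x\ge 0$, we have $g_i(x)=0$ if and only if $f_i(x)=\sup f_i$.*

*Proof* If $g_i(x)=0$, use (5). If $g_i(x)>0$, then $f_i$ strictly increases just to the right of $x$. □

**Lemma 2** *Let $Y=T(X)\ne X$, $x_i=d_i(X)$ and $y_i=d_i(Y)$. Then $f(Y)\le f(X)$. In case of equality, $Y$ is non-singular and $\nabla f(Y)=-\nabla f(X)$. Moreover, for each $i$, either $g_i(x_i)=g_i(y_i)=0$, or $g_i(x_i)>0$ and*

$$y_i>0,\qquad |y_i-x_i|=|Y-X|,\qquad g_i(y_i)y_i=g_i(x_i)(2y_i-x_i).\tag{6}$$

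*Proof* By (5) and the Cauchy–Schwarz inequality,

$$f_i(y_i)-f_i(x_i)\le g_i(x_i)y_i(y_i-x_i)\le g_i(x_i)\langle Y-A_i,Y-X\rangle .$$

The right sides sum to zero by (2), so $f(Y)\le f(X)$.

Suppose that $f(Y)=f(X)$. Then both inequalities are equalities for every $i$. If $g_i(x_i)=0$, Lemma 1 gives $g_i(y_i)=0$. If $g_i(x_i)>0$, then $y_i>0$, since otherwise $x_i>0$ and $f_i(0)=f_i(x_i)$. Equality in Cauchy–Schwarz gives $X-A_i=(x_i/y_i)(Y-A_i)$, and hence $|y_i-x_i|=|Y-X|$. As (5) is tight at $y=y_i$, its two sides have the same derivative in $y$ there. This proves (6).

In both cases $g_i(y_i)$ is finite and

$$g_i(y_i)(Y-A_i)=g_i(x_i)\,[\,2(Y-A_i)-(X-A_i)\,].$$

Summing over $i$ gives $\nabla f(Y)=-\nabla f(X)$. □

**Theorem 1** *If all costs satisfy (5), the GWA settles. If, in addition, $T$ has finitely many fixed points in the convex hull of the demand points, the iterates converge.*

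*Proof* We may assume that $X_0$ is not fixed. By Lemma 1, $f(X_0)<\sum_i\sup f_i$, and so $W>0$ on $\{f\le f(X_0)\}$. By Lemma 2 the iterates stay in this set, on which $T$ is continuous. Their set $K$ of limit points is compact, $T(K)\subset K$, and $f$ is constant on $K$.

Suppose that $Y_0\in K$ is not fixed. Put $Y_{k+1}=T(Y_k)$ and $\delta_k=|Y_{k+1}-Y_k|$. By (3) and Lemma 2, $W(Y_k)\delta_k$ is a positive constant. Fix $i$ and let $r_k=d_i(Y_k)$. Either $g_i(r_k)$ is eventually zero, or it is always positive and (6) gives

$$\frac{g_i(r_{k+1})}{r_{k+1}}=\frac{g_i(r_k)}{r_k}\Big(1-\frac{\delta_k^2}{r_{k+1}^2}\Big),\qquad k\ge1.$$

Since $r_k$ is bounded, so is $g_i(r_k)$. Hence $W(Y_k)$ is bounded, and $\delta_k$ is bounded away from zero. The same formula now gives $g_i(r_k)\to0$ for every $i$. Therefore $W(Y_k)\delta_k\to0$, a contradiction.

Thus all limit points are fixed, and so $X_{k+1}-X_k\to0$. A bounded sequence with this property and finitely many limit points converges. □

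## 3 On the necessity of the condition

An *attracting cycle* is a periodic orbit of least period $p\ge2$, near which $T$ is $C^1$, and at which the Jacobian of $T^p$ has spectral radius below 1. It contains no fixed point and attracts an open set of starts. It also persists when the weights are perturbed slightly, in the $C^1$ sense, near the cycle. We shall use the formula

$$DT(Z)=\frac1{W(Z)}\sum_i (A_i-T(Z))\,\nabla (g_i\circ d_i)(Z)^{\mathsf T}.\tag{7}$$

A violation of (5) allows one uphill step. We first find a downhill route back to the start of that step, and then add short-range terms that steer the iterates along it. We work in the plane and put $e=(1,0)$.

**Lemma 3** *Let $H$ be a cost whose weight $w$ is positive on $(0,\infty)$, and suppose that $H$ violates (5) at $(x,y)$. Put*

$$b=w(x)y,\qquad F(Z)=H(|Z|)-b\langle Z,e\rangle .$$

*There is a $C^1$ arc $\gamma$, avoiding the origin, that starts strictly between $xe$ and $ye$, ends at $xe$, and satisfies $(F\circ\gamma)'<0$ throughout.*

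*Proof* Let $p(r)=H(r)-br$. The violation says that $p(y)>p(x)$. Since $p'(x)=w(x)(x-y)$, the function $p$ initially decreases from $x$ towards $y$, and increases in the opposite direction.

By Sard's theorem, $p$ has regular values $v\in(p(x),p(y))$ arbitrarily close to $p(x)$. Choose one so close that $p(x')=v$ for some $x'>0$ on the side of $x$ opposite to $y$, with $p'\neq0$ from $x$ to $x'$. Let $y'$ be the first point from $x$ towards $y$ with $p(y')=v$.

For $r$ strictly between $x'$ and $y'$ we have $p(r)<v$. With $r_0=\min(x',y')$ we also have

$$H(r)+br\ge H(r_0)+br_0=v+2br_0>v.$$

On the upper semicircle of radius $r$, the function $F$ increases strictly from $p(r)$ to $H(r)+br$, so it takes the value $v$ exactly once. These points form an arc from $y'e$ to $x'e$. The gradient of $F$ does not vanish on it: the angular derivative is nonzero off the axis, and $p'\ne0$ at the ends. Hence the arc is $C^1$.

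Append the segment from $x'e$ to $xe$. Slowing to zero speed at the corner, we obtain a $C^1$ path $\sigma:[0,1]\to\mathbb R^2\setminus\{0\}$ with

$$(F\circ\sigma)'\le0,\qquad F(\sigma(1))<F(\sigma(0)),\qquad \nabla F(\sigma)\ne0 .$$

Let $\ell$ be the affine function that agrees with $F\circ\sigma$ at $0$ and $1$, and set

$$\gamma=\sigma+\varepsilon\,(\ell-F\circ\sigma)\,\frac{\nabla F(\sigma)}{|\nabla F(\sigma)|^2}.$$

This path has the same ends as $\sigma$. Since $F$ is $C^2$ away from the origin,

$$(F\circ\gamma)'=(1-\varepsilon)(F\circ\sigma)'+\varepsilon\ell'+o(\varepsilon)$$

uniformly on $[0,1]$. For small $\varepsilon>0$ this is negative and $\gamma$ avoids the origin. In particular, $\gamma$ is injective and $\gamma'\neq0$. □

The next lemma refers to a planar *base problem*, with objective $f^0$, total weight $W^0$ and iteration map $T^0$.

**Lemma 4** *Let $\gamma:[0,L]\to\mathbb R^2$ be a unit-speed $C^1$ arc near which the weights of the base problem are $C^1$ and $W^0>0$. Suppose that $(f^0\circ\gamma)'<0$ and that $\gamma(0)$ lies strictly between $\gamma(L)$ and $T^0(\gamma(L))$. Put $\delta=L/N$, $Z_k=\gamma(k\delta)$ for $0\le k\le N$, and $Z_{N+1}=Z_0$. For large $N$ there are points $B_k$ and numbers $M_k>0$ such that, for $0\le j,k\le N$,*

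$$W^0(Z_k)\,(T^0(Z_k)-Z_{k+1})+M_k(B_k-Z_{k+1})=0,\tag{8}$$

$$|B_k-Z_k|<|B_k-Z_j|\qquad(j\ne k).\tag{9}$$

*Moreover, $B_N=Z_N$, and both $|B_k-Z_k|$ and $1/M_k$ are $O(\delta)$ uniformly for $k<N$.*

*Proof* For $k=N$, take $B_N=Z_N$. The betweenness assumption gives $M_N>0$ satisfying (8), and (9) holds because $\gamma$ is injective.

For $k<N$, let $\tau_k=\gamma'(k\delta)$ and $P_k=-\nabla f^0(Z_k)$. The numbers $\langle P_k,\tau_k\rangle$ have a positive lower bound independent of $N$. Put $M_k=\langle P_k,\tau_k\rangle/\delta$ and define $B_k$ by (8). By (3), the first term of (8) is $P_k+O(\delta)$. Hence, uniformly in $k$,

$$B_k-Z_k=\delta n_k+o(\delta),\qquad n_k=\tau_k-\frac{P_k}{\langle P_k,\tau_k\rangle}.$$

The vectors $n_k$ are bounded, and $n_k$ is orthogonal to $\tau_k$.

If (9) fails for some $j$, then $|Z_j-Z_k|\le2|B_k-Z_k|=O(\delta)$. An injective unit-speed $C^1$ arc has a Lipschitz inverse, so $|j-k|=O(1)$. Therefore $Z_j-Z_k=(j-k)\delta \tau_k+o(\delta)$, and

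$$|B_k-Z_j|^2-|B_k-Z_k|^2=(j-k)^2\delta^2+o(\delta^2).$$

This is positive for large $N$, a contradiction. □

A *Gaussian* cost is one of the form $c(1-\exp(-\alpha d^2))$ with $c,\alpha>0$. Its weight is $2c\alpha\exp(-\alpha d^2)$. Gaussian and quadratic costs satisfy (4), and both appear among the examples of Drezner (2009).

**Theorem 2** *Let $h$ be any cost that violates (5). There is a planar problem with one term $h$, one quadratic term and finitely many Gaussian terms on which the GWA has an attracting cycle.*

*Proof* For small $\mu>0$, the cost $H(d)=h(d)+\mu d^2/2$ still violates (5) at some $(x,y)$. Its weight is $w=g+\mu$. Apply Lemma 3 to $H$.

As base problem, take the cost $h$ at the origin and the cost $\mu d^2/2$ at $(b/\mu)e$. Its objective is $F$ plus a constant, and $T^0(Z)=be/w(|Z|)$. In particular $T^0(xe)=ye$. So Lemma 4 applies to the arc of Lemma 3, parametrized by length. Fix $N$, $Z_k$, $B_k$ and $M_k$, and put

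$$v_0=(W^0(Z_0)+M_0)(Z_1-Z_0)\ne0.$$

*Steering terms.* By (9), there are $\varepsilon,\eta>0$ with $M_0\varepsilon\le|v_0|/4$ such that

$$|C_k-Z_j|^2-|C_k-Z_k|^2\ge\eta\qquad\text{whenever }|C_k-B_k|\le\varepsilon,\ j\ne k.$$

For any such $C=(C_0,\dots,C_N)$, place at $C_k$ a Gaussian term whose weight at $Z$ is

$$M_k\exp\big(\alpha|Z_k-C_k|^2-\alpha|Z-C_k|^2\big).$$

This weight equals $M_k$ at $Z_k$ and is at most $M_k\exp(-\alpha\eta)$ at the other $Z_j$.

For the resulting problem let $S(Z,Z')=\sum_i g_i(d_i(Z))(A_i-Z')$. Thus $T(Z)=Z'$ exactly when $S(Z,Z')=0$. By (8),

$$\begin{aligned}S(Z_k,Z_{k+1})&=M_k(C_k-B_k)+E_k,\\ S(Z_0,Z_0)&=v_0+M_0(C_0-B_0)+E,\end{aligned}\tag{10}$$

where $E_k$ and $E$ tend to zero uniformly in $C$ as $\alpha\to\infty$. Fix $\alpha$ so that $|E_k|\le M_k\varepsilon/2$ and $|E|\le|v_0|/8$.

*A stabilizing term.* For $|v-v_0|\le|v_0|/2$ and small $t>0$, put $Z_*=Z_0-tv$. Place at $Z_*$ one more Gaussian term, with weight

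$$t^{-1}\exp(-|Z-Z_*|^2/t^3).$$

For small $t$, every $Z_k$ is at distance at least $t|v_0|/2$ from $Z_*$. Hence this weight and its gradient tend to zero at every $Z_k$ as $t\to0$, uniformly in $v$. Let $S^+$ denote $S$ with this term included.

*Closing the cycle.* Put $Z_k^+=Z_{k+1}$ for $k<N$ and $Z_N^+=Z_*$. Consider the continuous map $(C,v)\mapsto(C',v')$ defined by

$$C_k'=C_k-\frac{S^+(Z_k,Z_k^+)}{M_k},\qquad v'=v+S^+(Z_*,Z_0)=S(Z_*,Z_0).$$

By (10), as $t\to0$,

$$|C_k'-B_k|\le\varepsilon/2+o(1),\qquad |v'-v_0|\le3|v_0|/8+o(1),$$

uniformly in $(C,v)$. For all small $t$ the map therefore sends its domain, a product of closed discs, into itself. Brouwer's theorem gives a fixed point. For the corresponding problem the GWA follows the cycle

$$Z_*\to Z_0\to Z_1\to\dots\to Z_N\to Z_* .$$

*Attraction.* The cycle avoids the origin and $W\ge\mu$, so $T$ is $C^1$ near it. By (7), the matrices $DT(Z_k)$ remain bounded as $t\to0$. At $Z_*$ the stabilizing weight has zero gradient, the gradients of the other weights remain bounded, and $W(Z_*)\ge1/t$. Thus $DT(Z_*)=O(t)$. Since $N$ is fixed, the product of the Jacobians around the cycle is $O(t)$, and the cycle is attracting for small $t$. □

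Theorems 1 and 2 give the characterization.

**Corollary 1** *Let $\mathcal C$ be a class of costs containing all costs that satisfy (4), and let $m\ge2$. The GWA settles on every problem in $\mathbb R^m$ with costs in $\mathcal C$ if and only if every member of $\mathcal C$ satisfies (5).*

### 3.1 A common cost function

In many models the terms differ only by positive multipliers. The constant in (4) is sharp for these models too.

**Theorem 3** *For every $\kappa>1$ there are a cost $h_*$, with $h_*'>0$ and $dh_*''\le\kappa h_*'$ on $(0,\infty)$, and a planar problem $\sum_i w_ih_*(d_i(X))$, with all $w_i>0$, on which the GWA has an attracting cycle.*

*Proof* Let $\lambda=\kappa+1$ and apply Lemma 3 to $H(d)=d^\lambda/\lambda$. Take the base problem

$$f^0(Z)=H(|Z|)+bR^{1-\lambda}H(|Z-Re|).$$

As $R\to\infty$, we have $\nabla f^0\to\nabla F$ and $W^0(Z)\to|Z|^{\lambda-2}$ uniformly on $\gamma$. Also, $T^0(xe)$ lies on the axis and tends to $ye$. Fix $R$ so large that $Re\notin\gamma$ and Lemma 4 applies.

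Let $\rho_1>\dots>\rho_q$ be the distinct values of $|B_k-Z_k|$, and write $|B_k-Z_k|=\rho_{l(k)}$. Let $\chi_l$ be a smooth non-increasing function equal to 1 on $[0,\rho_l+\eta]$ and to 0 on $[\rho_l+2\eta,\infty)$. Since $\rho_1=O(\delta)$, for large $N$ we can choose $\eta>0$ so that:

- $\rho_{l+1}+2\eta<\rho_l$ for all $l<q$;
- $\rho_{l(k)}+2\eta<|B_k-Z_j|$ for $j\ne k$;
- both base demand points are farther than $\rho_1+2\eta$ from $\gamma$.

First add at each $B_k$ a term with weight $M_k\chi_{l(k)}$. Near $Z_k$, this weight is the constant $M_k$ and the other added weights vanish. By (8), $Z_0,\dots,Z_N$ is a cycle. By (7), $DT(Z_k)=O(\delta)$ for $k<N$ and $DT(Z_N)=O(1)$, with constants independent of $N$. Fix $N$ so large that the cycle is attracting.

Now let $h_*$ have the weight

$$g_*(d)=d^{\lambda-2}+\sum_{l=1}^q Q^l\chi_l(d),\qquad Q>1.$$

Since $dg_*'\le(\lambda-2)g_*$, we have $dh_*''\le\kappa h_*'$. Use the cost $h_*$ at every demand point, with multiplier $1$ at the origin, $bR^{1-\lambda}$ at $Re$, and $M_kQ^{-l(k)}$ at $B_k$.

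Near the cycle the two base weights are unchanged. In the weight of $B_k$, the summands with $l>l(k)$ vanish near the cycle. The power and the summands with $l<l(k)$ have coefficients $O(1/Q)$. As $Q\to\infty$, all weights therefore converge in $C^1$, near the cycle, to those of the first problem. The attracting cycle persists for large $Q$. □

### 3.2 Comments

1. The cycles remain attracting when the plane is embedded in $\mathbb R^m$, because $T$ maps $\mathbb R^m$ into that plane.
2. Drezner (2009, Sect. 2.3) suggests a relaxation in which most terms are concave in $d^2$ and a weighted sum of second derivatives is negative. Theorem 2 shows that the second requirement cannot simply be dropped, even if all terms but one satisfy (4).
3. Local analysis at a minimum does not detect these cycles. If all costs satisfy $dh''\le\kappa h'$ with $1\le\kappa<2$, then $\nabla^2f\preceq\kappa WI$ off the demand points. At a stationary point $DT=I-\nabla^2f/W$. Hence every non-degenerate local minimum off the demand points still attracts nearby iterates.

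## 4 On convex costs and collinear demand points

Suppose now that every cost satisfies

$$h'(d)>0,\qquad 0\le d\,h''(d)\le2h'(d)\qquad(d>0).\tag{11}$$

In terms of the weight this reads $g>0$ and $|dg'|\le g$. It implies

$$g(r)/g(s)\le\max(r/s,\,s/r)\qquad(r,s>0).\tag{12}$$

The objective can now increase along the iterates. In place of descent we use the smallest ball that contains the limit points.

**Lemma 5** *Let $h$ satisfy (11), and let $R>0$ and $A\in\mathbb R^m$. There is a number $c$ such that*

$$g(|X-A|)\,(\langle A,u\rangle-R)\le c\,\langle A,u\rangle\tag{13}$$

*for all unit vectors $u$ and all $X$ with $|X|\le R$ and $g(|X-A|)<\infty$. If $|A|\le R$, equality requires $A=Ru$ or $A=X$. If $|A|>R$, equality requires that $A$ be a multiple of $u$.*

*Proof* If $|A|\le R$, take $c=0$.

Let $\rho=|A|>R$. Let $g_-$ and $g_+$ be the minimum and maximum of $g$ on $[\rho-R,\rho+R]$. By (12), $g_+(\rho-R)\le g_-(\rho+R)$. Choose $c$ so that $c\rho$ lies between these two numbers.

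For $G=g(|X-A|)\in[g_-,g_+]$, the affine function $s\mapsto cs-G(s-R)$ is non-negative at $s=\rho$ and at $s=-\rho$. It is positive at $s=0$. Hence it is positive on $(-\rho,\rho)$. Take $s=\langle A,u\rangle$. □

Assume that the demand points are not collinear. Each term of $f$ is convex and coercive, and is strictly convex on every line that misses its demand point. So $f$ has a unique minimizer $X^*$. The first half of the next lemma adapts an argument of Kuhn (1973).

**Lemma 6** *Let $A$ be a singular point. For all $X\ne A$ close to $A$, we have $|T(X)-A|>|X-A|$ if $A\ne X^*$, and $|T(X)-A|<|X-A|$ if $A=X^*$.*

*Proof* Let $\varphi$ be the sum of the costs located at $A$, and let $\sum'$ run over the other terms. Put

$$G(X)={\sum}'g_i(d_i(X))(A_i-A),\qquad V(X)={\sum}'g_i(d_i(X)).$$

With $r=|X-A|$,

$$\frac{|T(X)-A|}{r}=\frac{|G(X)|}{\varphi'(r)+rV(X)}.\tag{14}$$

The subdifferential of $f$ at $A$ is the ball with center $-G(A)$ and radius $\varphi'(0+)$. If $A\ne X^*$, then $|G(A)|>\varphi'(0+)$, and (14) exceeds 1 for small $r$.

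If $A=X^*$, then $|G(A)|\le\varphi'(0+)\le\varphi'(r)$. The unit vectors $e_i$ from $A$ to the other demand points do not all lie on one line. Using $|dg_i'|\le g_i$, we obtain a constant $\theta<1$ such that

$$|G(X)-G(A)|\le{\sum}'g_i(d_i(A))\,|\langle e_i,X-A\rangle|+o(r)\le\theta V(A)r+o(r).$$

Hence (14) is below 1 for small $r$. □

**Theorem 4** *Suppose that all costs satisfy (11) and the demand points are not collinear. From every start the GWA converges to $X^*$, unless some iterate is a singular point.*

*Proof* Suppose that no iterate is singular. Since $W>0$ everywhere, $T$ is continuous, and the compact set $K$ of limit points satisfies $T(K)=K$. If $X^*$ is singular and belongs to $K$, Lemma 6 gives convergence to $X^*$. Assume that this is not the case.

We claim that every $Y\in K$ is the image of a non-singular point of $K$. This is clear if $Y$ is non-singular, because singular points are fixed. Let $Y$ be singular. The positive numbers $|X_{k+1}-Y|$ reach a new strict minimum for infinitely many $k$, and these minima tend to zero. By Lemma 6, the corresponding $X_k$ stay outside a fixed neighborhood of $Y$. A limit point $X$ of these iterates satisfies $T(X)=Y\ne X$. It is therefore non-singular, and the claim follows.

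If $K$ is a single point, it is a non-singular fixed point, and so equals $X^*$.

Otherwise, place the origin at the center of the smallest ball containing $K$, and let $R>0$ be its radius. The center lies in the convex hull of the points of $K$ on the boundary. Thus there are distinct unit vectors $u_1,\dots,u_p$, with $p\ge2$, and numbers $\nu_j>0$ such that

$$Ru_j\in K,\qquad \sum_j\nu_ju_j=0.$$

Choose non-singular $U_j\in K$ with $T(U_j)=Ru_j$. The points $U_j$ are distinct. By (2) and Lemma 5,

$$0=\sum_j\nu_j\sum_i g_i(d_i(U_j))(\langle A_i,u_j\rangle-R)\le\sum_i c_i\Big\langle A_i,\sum_j\nu_ju_j\Big\rangle=0.$$

So (13) is an equality for every pair $i,j$.

Some demand point $A$ lies off the line spanned by $u_1$. The equality conditions for $j=1$ force $A=U_1$, and in particular $|A|\le R$. For $j\ne1$ we have $A\ne U_j$, so they force $A=Ru_j$. Hence $p=2$. But then $u_2=-u_1$ and $A=-Ru_1$, a contradiction. □

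Theorem 4 covers every objective $\sum_iw_id_i^{\lambda_i}$ with $w_i>0$, non-collinear demand points and individual exponents $\lambda_i\in[1,3]$. Drezner's open range is the special case of a common exponent in $(2,3)$, where there are no singular points.

On a line, convexity is not needed. We use the theorem of Coppel (1955): if a continuous map of a compact interval into itself has no orbit of least period two, then all its orbits converge.

**Theorem 5** *Suppose that the demand points are collinear, at least three of them are distinct, and every cost satisfies $h'>0$ and $dh''<2h'$ on $(0,\infty)$. Then the GWA converges to a fixed point from every start.*

*Proof* The map $T$ is continuous and takes values in the segment spanned by the demand points. Identify this segment with a real interval. Suppose that $X<Y$, $T(X)=Y$ and $T(Y)=X$. Neither point is singular. With $x_i=d_i(X)$ and $y_i=d_i(Y)$, (2) gives

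$$\sum_i\big[g_i(x_i)(Y-A_i)+g_i(y_i)(A_i-X)\big]=0.$$

The bracket is non-negative if $A_i\in\{X,Y\}$ and positive if $X<A_i<Y$. If $A_i<X$, it equals $g_i(x_i)y_i-g_i(y_i)x_i$. This is positive because $x_i<y_i$ and $g_i(d)/d$ is strictly decreasing. The case $A_i>Y$ is symmetric. Some demand point differs from both $X$ and $Y$, so the sum is positive. This contradiction shows that Coppel's theorem applies. □

The constant 2 in Theorems 4 and 5 cannot be increased. In Drezner's example of two demand points with costs $d^\lambda$, $\lambda>3$, the map $T$ exchanges the two points. It is $C^1$ and its Jacobian vanishes at both, so this cycle is attracting. The cycle persists when a third term $\varepsilon d^\lambda$ is added at any given point and $\varepsilon$ is small.

## 5 An example

For $h(d)=d^\lambda/\lambda$, with any $\lambda>2$, four demand points suffice to produce a cycle. Place $h$ at $A_1=(0,0)$. Let $\chi$ be a smooth non-increasing function equal to 1 on $(-\infty,1/3]$ and to 0 on $[2/3,\infty)$. The other three terms have weights $M\chi(d^2-D)$, with the data of Table 1. These weights are non-increasing, so the three costs satisfy (4).

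**Table 1** Data, and squared distances to four points. Bold entries are those at which the weight is $M$; at the others it is zero.

| Demand point | $M$ | $D$ | $(0,0)$ | $(8,0)$ | $(2,2)$ | $(0,1)$ |
|---|---|---|---|---|---|---|
| $A_2=(8,0)$ | $\mu$ | 64 | **64** | **0** | **40** | 65 |
| $A_3=(8,8)$ | $8^{\lambda-2}/3$ | 64 | 128 | **64** | 72 | 113 |
| $A_4=(0,4)$ | $8^{(\lambda-2)/2}/3$ | 8 | 16 | 80 | **8** | 9 |

At $(0,0)$ only $A_2$ has positive weight. At $(8,0)$ the weights of $A_1$ and $A_3$ are in the ratio $3:1$. At $(2,2)$ the same holds for $A_1$ and $A_4$. In a neighborhood of $(0,1)$ only $A_1$ has positive weight. For small $\mu>0$ the iterates are therefore

$$(0,0)\to(8,0)\to(2,2)+O(\mu)\to(0,1)+O(\mu)\to(0,0).$$

The return to the origin is exact, and every start near $(0,1)$ enters this cycle in one step. The cycle passes through two demand points, but neither is singular, and the objective is $C^2$ on the whole plane.

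## 6 Summary

In dimension at least two, there is a largest class of costs that contains Drezner's class and on which the GWA always settles. It is defined by (5). A single term outside it can create an attracting cycle.

Table 2 gives the supremum of the constants $\kappa$ for which $dh''\le\kappa h'$ guarantees that the GWA settles. It refers to costs with $h'>0$ and problems with at least three distinct demand points.

**Table 2** The best constant in (4)

| | $m=1$ | $m\ge2$ |
|---|---|---|
| Convex costs | 2 | 2 |
| General costs | 2 | 1 |

Our results do not decide whether the GWA always settles in the plane when the costs are pure powers, some with exponents in $(0,1)$ and others with exponents in $(2,3)$.
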